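\documentclass[journal,twoside,web]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yref}{y_{\rm ref}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\title{\LARGE \bf
A characterization of uniformly safe model-free feedback using control barrier functions
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Funnel controllers keep an unknown system inside a prescribed set, and they are known to satisfy a control barrier function (CBF) inequality. We determine which other static feedback laws have these properties. The systems have arbitrary relative degree, a positive definite input gain, and bounded-input bounded-state stable internal dynamics. The output and its derivatives are measured and are to be kept in a bounded, possibly time-varying, open set.

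First, for any given continuously differentiable barrier candidate, we describe by an explicit inequality all sets of inputs that satisfy the CBF condition for every such system. Second, we prove a converse in which no barrier is given. Consider compact convex sets of inputs that are bounded and uniformly continuous away from the boundary. They guarantee a safety margin that depends only on the initial margin and on bounds for the unknown dynamics if, and only if, an inequality of the same type holds near the boundary for one smooth, system-independent barrier. For relative degree one and time-invariant data, this means that the inputs are large and almost normal on a sequence of closed surfaces approaching the boundary.
\end{abstract}

\section{Introduction} \label{Sec:Introduction}
Many control systems have to respect safety constraints although their dynamics are poorly known. A common architecture leaves the choice of the input to a performance-oriented controller and restricts this choice to a set of inputs that is certified to be safe. The larger this set, the less the safety mechanism interferes. If no model is available, then one set has to serve an entire class of systems, and some sets with this property have recently been obtained from funnel control. This paper addresses the question of what all such sets look like, and whether control barrier functions are able to certify every one of them.

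\subsubsection*{Related work}
\textit{Control barrier functions (CBFs)}~\cite{wieland2007,ames2019} express safety by an inequality that is affine in the input. Its coefficients depend on the model. Robust versions allow for disturbances~\cite{jankovic2018} or sector-bounded input uncertainty~\cite{buch2021} of known size.

\textit{Funnel control (FC)}~\cite{IlchRyan02,BergIlch21} and prescribed performance control (PPC)~\cite{bechlioulis2014} need no such bounds, since their gains grow as the constraint is approached. Coupled output constraints are treated in~\cite{mehdifar2024}, and PPC is related to reciprocal CBFs in~\cite{namerikawa2024}. The starting point of the present paper is the work of Lanza, K\"ohler, Dennst\"adt, Berger and Worthmann~\cite{lanza2025}. For relative degree one and $b=\frac12(\psi^2-\|y-\yref\|^2)$, they show that the line segment $\{\kappa\nabla_y b/b \mid \kappa\in[\underline\kappa,\bar\kappa]\}$ consists of CBF-based controls for every system in their class~\cite[Thm.~1]{lanza2025}, and that it yields a positive safety margin~\cite[Cor.~1]{lanza2025}. In~\cite[Thms.~11 and~12]{lanza2026}, the same authors treat arbitrary relative degree by means of a recursively defined barrier. Each of these results is a sufficient condition for one barrier and one family of gradient laws.

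\textit{Converse theorems} provide a barrier for a fixed system, or differential inclusion, which remains safe under small perturbations of the whole vector field~\cite{ratschan2018,liu2020,maghenem2022}. Lyapunov functions that cover disturbances of every size are known for forward completeness~\cite{angeli1999} and for uniform bounded-input bounded-state stability~\cite{bacciotti2000}. We borrow from this literature the idea of building a certificate from reachable sets and then smoothing it. Section~\ref{Sec:Converse} explains the differences.

\subsubsection*{Contribution}
We replace the sufficient conditions of~\cite{lanza2025,lanza2026} by necessary and sufficient ones. All results concern static feedback, bounded domains, and the system class of Assumption~\ref{ass:System}, which contains the classes of both papers.
\begin{itemize}
\item Theorem~\ref{Thm:Given} characterizes, for any positive $C^1$ function and any relative degree, all sets of inputs that are CBF-based for the whole class. For the barriers of~\cite{lanza2025,lanza2026} and sets that are bounded away from the boundary, the inputs must diverge at the boundary and align with the gradient, at arbitrary rates (Corollary~\ref{Cor:Normal}). A function admits such a set exactly if it is a CBF, with linear rate, for a chain of integrators (Proposition~\ref{Prop:Chain}).
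\item Theorem~\ref{Thm:Main}, our main result, shows that the CBF approach is complete. Under the regularity in Assumption~\ref{ass:Set}, a set of inputs guarantees a margin that is uniform with respect to bounds on the dynamics if, and only if, it is certified by a single smooth barrier that does not depend on the system. No regularity of the boundary of the domain is required.
\item For time-invariant domains and sets of inputs, uniformity of the margin is automatic (Proposition~\ref{Prop:Test}). If, in addition, the relative degree is one, then the criterion becomes purely geometric (Corollary~\ref{Cor:Layers}).
\end{itemize}

\ \\
\textbf{Nomenclature.}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and also $\|\cdot\|$ for the induced matrix norm. The unit vectors are $\mathsf e_i$, and $a^\pm:=\max\{\pm a,0\}$ for $a\in\R$. For $p,u\in\R^m$ we set
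\[
\|p\wedge u\|^2:=\|p\|^2\|u\|^2-\langle p,u\rangle^2=\textstyle\sum_{i<j}(p_iu_j-p_ju_i)^2 .
\]
For $k\ge1$, the convex set $\G_k$ consists of all $g\in\R^{m\times m}$ with $\|g\|\le k$ and $\langle z,gz\rangle\ge\|z\|^2/k$ for all $z\in\R^m$. The point of a compact convex set $S$ nearest to $u$ is $\proj_S u$. It depends continuously on $(S,u)$, where sets are compared in the Hausdorff distance. $\mathcal K_\infty^e$ is the set of increasing homeomorphisms of $\R$ that fix zero.

\section{System class and control objective}
We first specify the systems and then the notion of safety that is to be characterized.

\textbf{System class.}
Let $r,m\in\N$ and $n=rm$. We collect the output $y(t)\in\R^m$ and its derivatives in the measured vector $x=(x_1,\dots,x_r)=(y,\dot y,\dots,y^{(r-1)})$ and consider
\begin{equation}\label{eq:System}
\begin{aligned}
\dot x&=Ax+E\big(f(t,x,\eta)+g(t,x,\eta)u\big),\\
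\dot\eta&=q(x,\eta),
\end{aligned}
\end{equation}
where $Ax=(x_2,\dots,x_r,0)$ and $Ev=(0,\dots,0,v)$. The input is $u(t)\in\R^m$. The internal state $\eta$ is not measured and may be absent. Its dimension and the functions $f,g,q$ are unknown.

\begin{ass}\label{ass:System}
The functions $f,g$ are measurable in $t$ and continuous in $(x,\eta)$, the function $q$ is continuous, and
\begin{enumerate}
\item[a)] for every compact set of points $(x,\eta)$ there is $k\ge1$ such that $\|f\|\le k$ and $g\in\G_k$ on this set for all $t\ge0$;
\item[b)] for every $c_0>0$ there is $\bar q>0$ such that, if $x(\cdot)$ is continuous with $\|x\|\le c_0$ on an interval $[t_0,t_1]$, then every solution of $\dot\eta=q(x,\eta)$ with $\|\eta(t_0)\|\le c_0$ satisfies $\|\eta\|\le\bar q$ on this interval.
\end{enumerate}
\end{ass}

From now on, \emph{system} means a system~\eqref{eq:System} that satisfies Assumption~\ref{ass:System}. If $f,g$ do not depend on $t$, then a) says that $g$ is pointwise positive definite, not necessarily symmetric. Hence the normal forms of~\cite{lanza2025} ($r=1$) and of~\cite{lanza2026} are included. The dependence on $t$ models bounded disturbances. A \emph{constant system} is one of the form $y^{(r)}=w+gu$ with a constant vector $w$ and a constant positive definite matrix $g$. Solutions are understood in the sense of Carath\'eodory.

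\textbf{Control objective.}
The pair $(t,x(t))$ is to be kept in a nonempty, relatively open set $\D\subset\R_{\ge0}\times\R^n$. We assume throughout that $x$ is bounded on $\D$. The \emph{margin} of a point $z\in\R_{\ge0}\times\R^n$ is
\[
\varrho(z):=\dist\big(z,(\R_{\ge0}\times\R^n)\setminus\D\big).
\]
The function $\varrho$ is $1$-Lipschitz, and for $\delta>0$ the set $\D_\delta:=\{z\mid\varrho(z)\ge\delta\}$ is a closed subset of $\D$. The setting of~\cite{lanza2025} is $r=1$ and
\begin{equation}\label{eq:Funnel}
\D=\{(t,y)\mid \|y-\yref(t)\|<\psi(t)\},
\end{equation}
where $\yref,\psi$ are $C^1$, bounded with bounded derivatives, and $\inf\psi>0$.

A \emph{control set} $\U$ assigns a nonempty set $\U(t,x)\subseteq\R^m$ to each $(t,x)\in\D$. A single feedback law is a special case. We call the data \emph{time-invariant} if $\D=\R_{\ge0}\times\Omega$ and $\U$ does not depend on $t$.

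\begin{defn}\label{Def:Safe}
A \emph{$k$-path} is an absolutely continuous function $x:[t_0,t_1]\to\R^n$ with graph in $\D$ such that
\begin{equation}\label{eq:Path}
\dot x=Ax+E(w+gu)
\end{equation}
for measurable functions $w,g,u$ of time with $\|w(t)\|\le k$, $g(t)\in\G_k$ and $u(t)\in\U(t,x(t))$. The control set $\U$ is \emph{uniformly safe} if for all $k\ge1$ and $\delta>0$ there is $\eps>0$ such that every $k$-path with $(t_0,x(t_0))\in\D_\delta$ has its graph in $\D_\eps$.
\end{defn}

The $k$-paths are exactly the closed-loop trajectories of systems along which $\|f\|\le k$ and $g\in\G_k$. Uniform safety thus means that the margin depends only on these bounds and on the initial margin. The margin computed in the proof of~\cite[Cor.~1]{lanza2025} is of this kind. Our objective is to describe all uniformly safe control sets.

\section{Main results} \label{Sec:MainResults}
We begin with the CBF condition and an estimate that removes the system from it. We then characterize the controls that belong to a given barrier. Finally, we show that every regular, uniformly safe control set belongs to some barrier.

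\subsection{Control barrier functions}
For $b\in C^1(\D;(0,\infty))$ define
\[
c:=\partial_tb+\langle\nabla_xb,Ax\rangle,\qquad p:=E^\top\nabla_xb=\nabla_{x_r}b .
\]
Both are known functions of $(t,x)$, and the derivative of $b$ along~\eqref{eq:System} is $c+\langle p,f+gu\rangle$. As in~\cite{ames2019,lanza2025}, the set of CBF-based controls is
\[
K_{\rm CBF}(t,x,\eta,\alpha):=\{u\mid c+\langle p,f+gu\rangle\ge-\alpha(b)\}.
\]
We are interested in the inclusion
\begin{equation}\label{eq:Inclusion}
\U(t,x)\subseteq K_{\rm CBF}(t,x,\eta,\alpha).
\end{equation}

\begin{defn}\label{Def:CBF}
A control set $\U$ is
\begin{itemize}
\item \emph{CBF-based for $b$} if, for every system and every $\bar q>0$, there is a linear $\alpha\in\mathcal K_\infty^e$ such that~\eqref{eq:Inclusion} holds for all $(t,x)\in\D$ and $\|\eta\|\le\bar q$;
\item \emph{monotone for $b$} if, for every system and every $\bar q>0$, there is $\delta>0$ such that~\eqref{eq:Inclusion} holds with $\alpha=0$ whenever $b(t,x)<\delta$ and $\|\eta\|\le\bar q$.
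\end{itemize}
The function $b$ is a \emph{barrier} if, along every sequence in $\D$, we have $b\to0$ if and only if $\varrho\to0$.
\end{defn}

The first property is the conclusion of~\cite[Thm.~1]{lanza2025}. The second says that $b$ does not decrease where it is small. To express both without reference to a system, we introduce the \emph{gain} and the \emph{loss} of an input $u$ at $(t,x)$,
\begin{equation}\label{eq:GainLoss}
\begin{aligned}
\gamma&:=c^++\langle p,u\rangle^+,\\
\ell&:=c^-+\langle p,u\rangle^-+\|p\|+\|p\wedge u\| .
\end{aligned}
\end{equation}

\begin{lem}\label{Lem:TwoSided}
Let $c\in\R$, $p,u\in\R^m$ and $N:=2+m(m+1)/2$.
\begin{enumerate}
\item[a)] If $\|w\|\le k$ and $g\in\G_k$, then
$c+\langle p,w+gu\rangle\ge\gamma/k-k\ell$.
\item[b)] For every $\Lambda\ge1$ there is a finite set $\mathcal T_\Lambda$ of constant systems $(w,g)$, independent of $c,p,u$, with the following property. If $a\ge0$ and $c+\langle p,w+gu\rangle\ge-a$ for all $(w,g)\in\mathcal T_\Lambda$, then $\ell\le N(a+\gamma/\Lambda)$.
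\end{enumerate}
\end{lem}
\begin{proof}
a) We have $c\ge c^+/k-kc^-$ and $\langle p,w\rangle\ge-k\|p\|$, which settles the case $p=0$. For $p\ne0$ write $u=\langle p,u\rangle p/\|p\|^2+u^\perp$, so that $\|p\|\|u^\perp\|=\|p\wedge u\|$. Since $\langle p,gp\rangle/\|p\|^2\in[1/k,k]$,
\[
\langle p,gu\rangle\ge\langle p,u\rangle^+/k-k\langle p,u\rangle^--k\|p\wedge u\| .
\]
Adding the three estimates gives a).

b) Let $J_{ij}:=\mathsf e_i\mathsf e_j^\top-\mathsf e_j\mathsf e_i^\top$ for $i<j$. The set $\mathcal T_\Lambda$ consists of the pairs on the left below, all of which have a positive definite $g$. Each of $c$, $\langle p,u\rangle$ and $c+\langle p,u\rangle$ is at most $\gamma$, so the hypothesis yields the estimates on the right:
\begin{align*}
&(0,I/\Lambda): & c^-&\le a+\gamma/\Lambda,\\
&(0,\Lambda I): & \Lambda\langle p,u\rangle^-&\le a+\gamma,\\
&(\pm\Lambda\mathsf e_i,I): & \Lambda|p_i|&\le a+\gamma,\\
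&(0,I\pm\Lambda J_{ij}): & \Lambda|p_iu_j-p_ju_i|&\le a+\gamma .
\end{align*}
Thus $\ell$ is bounded by a sum of $N$ terms, each of which is at most $a+\gamma/\Lambda$.
\end{proof}

\subsection{Controls for a given barrier function}
In the following statements, $\gamma$ and $\ell$ are evaluated at $(t,x)\in\D$ and $u\in\U(t,x)$.

\begin{thm}\label{Thm:Given}
Let $b\in C^1(\D;(0,\infty))$ and let $\U$ be any control set.
\begin{enumerate}
\item[a)] $\U$ is CBF-based for $b$ if, and only if,
\begin{equation}\label{eq:Lin}
\forall\,\eps>0\ \exists\,C>0:\quad \ell\le\eps\gamma+Cb\ \text{ on }\D .
\end{equation}
\item[b)] $\U$ is monotone for $b$ if, and only if,
\begin{equation}\label{eq:Mon}
\forall\,\eps>0\ \exists\,\delta>0:\quad \ell\le\eps\gamma\ \text{ wherever } b<\delta .
\end{equation}
\end{enumerate}
Each of the two properties holds as soon as it holds for all constant systems.
\end{thm}
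\begin{proof}
Fix a system and $\bar q$. Since $x$ is bounded on $\D$, there is $k$ with $\|f\|\le k$ and $g\in\G_k$ for $(t,x)\in\D$ and $\|\eta\|\le\bar q$. For $\eps=k^{-2}$, Lemma~\ref{Lem:TwoSided}a) gives
\[
c+\langle p,f+gu\rangle\ge-k(\ell-\eps\gamma).
\]
Hence~\eqref{eq:Lin} implies~\eqref{eq:Inclusion} with $\alpha(s)=kCs$, and~\eqref{eq:Mon} implies~\eqref{eq:Inclusion} with $\alpha=0$ where $b<\delta$.

Conversely, given $\eps$, let $\Lambda=\max\{1,N/\eps\}$. In case a), let $\alpha$ be the steepest of the linear functions belonging to the finitely many systems in $\mathcal T_\Lambda$. Lemma~\ref{Lem:TwoSided}b) with $a=\alpha(b)$ yields $\ell\le\eps\gamma+N\alpha(b)$. In case b), take the smallest of the corresponding numbers $\delta$ and use $a=0$.
\end{proof}

The criterion takes a simple form if $p$ stays away from zero at the boundary.

\begin{cor}\label{Cor:Normal}
Let $c$ and $p$ be bounded on $\D$, and suppose that, for some $\sigma>0$, we have $\|p\|\ge\sigma$ wherever $b<\sigma$. Let $\U$ be bounded on $\{b\ge\delta\}$ for each $\delta>0$. Then the following are equivalent.
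\begin{enumerate}
\item[(i)] For every system and every $\bar q$ there is some $\alpha\in\mathcal K^e_\infty$ such that~\eqref{eq:Inclusion} holds for $(t,x)\in\D$ and $\|\eta\|\le\bar q$.
\item[(ii)] $\U$ is CBF-based and monotone for $b$.
\item[(iii)] Along every sequence of points $(t,x)\in\D$ and inputs $u\in\U(t,x)$ with $b\to0$,
\begin{equation}\label{eq:Normal}
\|u\|\to\infty\quad\text{and}\quad \frac{u}{\|u\|}-\frac{p}{\|p\|}\to0 .
\end{equation}
\end{enumerate}
\end{cor}
\begin{proof}
Assume (iii). Along every such sequence, $\gamma\ge\frac12\|p\|\|u\|\to\infty$ and $\ell=o(\|p\|\|u\|)$. This gives~\eqref{eq:Mon}. Since $\ell$ is bounded on $\{b\ge\delta\}$, \eqref{eq:Lin} follows as well, and (ii) holds by Theorem~\ref{Thm:Given}. Clearly, (ii) implies (i).

Assume (i) and take a sequence with $b\to0$. For each $\Lambda$, Lemma~\ref{Lem:TwoSided}b) gives $\ell\le o(1)+N\gamma/\Lambda$. As $\ell\ge\|p\|\ge\sigma$ eventually, we obtain $\ell/\gamma\to0$ and $\gamma\to\infty$. Since $c$ is bounded, $\langle p,u\rangle\to\infty$ and $\|p\wedge u\|/\langle p,u\rangle\to0$. Since $p$ is bounded, this is~\eqref{eq:Normal}.
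\end{proof}

For $r\ge2$, the vector $p$ vanishes somewhere on the boundary of any compact safe set $\{b\ge0\}\subset\R^n$ with $b\in C^1(\R^n)$, for instance where a component of $x_1$ is maximal. The next result covers this situation.

\begin{prop}\label{Prop:Chain}
Let $b\in C^1(\D;(0,\infty))$.
\begin{enumerate}
\item[a)] A control set that is CBF-based for $b$ exists if, and only if, there is $a>0$ such that $c\ge-ab$ wherever $p=0$.
\item[b)] Let $c$ and $p$ be bounded, and suppose that, for some $\sigma>0$,
\begin{equation}\label{eq:Strict}
b<\sigma\ \text{ and }\ \|p\|<\sigma\quad\Longrightarrow\quad c\ge\sigma .
\end{equation}
Then, for all $\bar\kappa\ge\underline\kappa>0$ and $R\ge0$, the control set
\begin{equation}\label{eq:BigSet}
\Big\{\kappa\tfrac pb+v \;\Big|\; \kappa\in[\underline\kappa,\bar\kappa],\ \|v\|\le R\sqrt{1+\|p\|/b}\Big\}
\end{equation}
is CBF-based and monotone for $b$.
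\end{enumerate}
\end{prop}
\begin{proof}
a) Necessity follows from the system $y^{(r)}=u$. For sufficiency choose $u=0$ where $p=0$; there, $\ell=c^-\le ab$. Elsewhere choose $u=(c^-+\|p\|)^2p/(b\|p\|^2)$. Then $\ell=c^-+\|p\|$ and $\gamma\ge\ell^2/b$, so that $\ell-\eps\gamma\le b/(4\eps)$. Hence~\eqref{eq:Lin} holds.

b) With $s:=\|p\|/b$, every element of~\eqref{eq:BigSet} satisfies
\begin{align*}
\ell&\le c^-+\|p\|\big(1+2R\sqrt{1+s}\big),\\
\gamma&\ge c^++\|p\|\big(\underline\kappa s-R\sqrt{1+s}\big)^+ .
\end{align*}
Suppose that~\eqref{eq:Mon} fails. Then there are $\eps>0$ and a sequence with $b\to0$ and $\ell>\eps\gamma$, along which either $s$ is bounded or $s\to\infty$. In the first case $p\to0$, so~\eqref{eq:Strict} gives $\gamma\ge\sigma$ eventually and $\ell\to0$. In the second case, \eqref{eq:Strict} gives $c^-\le\|p\|\sup|c|/\sigma$ eventually, so that $\ell/\gamma=O(s^{-1/2})$. Both cases are contradictory, which proves~\eqref{eq:Mon}. As $\ell$ is bounded on each set $\{b\ge\delta\}$, \eqref{eq:Lin} follows.
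\end{proof}

The condition in a) is the CBF condition with linear rate for the chain $y^{(r)}=u$, and~\eqref{eq:Strict} is its strict version at the boundary. The feedback in the proof of a) need not be continuous. It is a domination design in the spirit of~\cite{sepulchre1997}. Gradients of reciprocal barriers also serve as safeguarding controllers in~\cite{cohen2023}.

\subsection{Main result}
So far, $b$ was given. We now start from a control set about which we only know its closed-loop behavior.

\begin{ass}\label{ass:Set}
The sets $\U(t,x)$ are compact and convex. On each $\D_\delta$, the map $\U$ is bounded and uniformly continuous in the Hausdorff distance.
\end{ass}

This holds for the control set of~\cite{lanza2025}. For time-invariant data it holds for every continuous feedback law.

\begin{thm}\label{Thm:Main}
Let $r\ge1$, let $\D$ be relatively open with $x$ bounded on $\D$, and let $\U$ satisfy Assumption~\ref{ass:Set}. Then the following are equivalent.
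\begin{enumerate}
\item[(i)] $\U$ is uniformly safe.
\item[(ii)] There is a barrier $b$ for which $\U$ is CBF-based and monotone.
\item[(iii)] There is a barrier $b$ for which~\eqref{eq:Mon} holds.
\end{enumerate}
The barrier can be chosen as the restriction of a function in $C^\infty(\R^{1+n})$ that has bounded derivatives of all orders and vanishes on $(\R_{\ge0}\times\R^n)\setminus\D$. For time-invariant data it can be chosen independent of $t$. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) do not require Assumption~\ref{ass:Set}.
\end{thm}

The proof uses two lemmas. The first states that small errors can be absorbed in the unknown drift.

\begin{lem}\label{Lem:Slack}
Let Assumption~\ref{ass:Set} hold, and let $k\ge1$ and $\eps>0$. There is $\tau\in(0,\eps/2)$ with the following property. Let $x$ solve $\dot x=Ax+E(w+gu+v)$ on $[t_0,t_1]\subset\R_{\ge0}$, where $w,g,u,v$ are measurable, $\|w\|\le k$, $g\in\G_k$ and $\|v\|\le\frac12$. Suppose that for each $t$ there is $z\in\D_\eps$ with $\|z-(t,x(t))\|\le\tau$ and $u(t)\in\U(z)$. Then $x$ is a $(k+1)$-path.
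\end{lem}
\begin{proof}
Choose $\tau<\eps/2$ so small that the values of $\U$ at any two points of $\D_{\eps/2}$ at distance at most $\tau$ have Hausdorff distance at most $1/(2k)$. The graph of $x$ lies in $\D_{\eps/2}$. The function $u'(t):=\proj_{\U(t,x(t))}u(t)$ is measurable, and $\|u'-u\|\le1/(2k)$. Therefore $w+gu+v=w'+gu'$, where $w':=w+v+g(u-u')$ satisfies $\|w'\|\le k+1$.
\end{proof}

The second lemma is the central step. We would like to mollify the indicator function of a reachable set. For $r\ge2$, however, a translate of a path is in general not a path, and the error occurs in the equations $\dot x_i=x_{i+1}$, where no drift can absorb it. We therefore translate by small oscillating solutions of the integrator chain, and we use a kernel that is invariant under this oscillation.

\begin{lem}\label{Lem:Layer}
Let $\U$ be uniformly safe and satisfy Assumption~\ref{ass:Set}, and let $k\ge1$ and $\delta>0$. Then there are $\eps'>0$ and $\theta\in C^\infty(\R^{1+n};[0,1])$, with bounded derivatives of all orders, such that
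\begin{enumerate}
\item[a)] $\theta=1$ on $\D_\delta$;
\item[b)] $\theta$ and its gradient vanish on $(\R_{\ge0}\times\R^n)\setminus\D_{\eps'}$;
\item[c)] for all $(t,x)\in\D$, $u\in\U(t,x)$, $\|w\|\le k$ and $g\in\G_k$,
\[
\partial_t\theta+\langle\nabla_x\theta,Ax+E(w+gu)\rangle\ge0 .
\]
\end{enumerate}
For time-invariant data, $\theta$ can be chosen independent of $t$.
\end{lem}
\begin{proof}
\textit{Step 1: The reachable set.}
Let $\eps\le\delta/2$ belong to $k+1$ and $\delta/2$ according to Definition~\ref{Def:Safe}. Let $\mathcal R$ be the closure of the set of end points $(t_1,x(t_1))$ of all $(k+1)$-paths that start in $\D_{\delta/2}$, where $t_1=t_0$ is allowed. Then
\begin{equation}\label{eq:Sandwich}
\D_{\delta/2}\subseteq\mathcal R\subseteq\D_\eps .
\end{equation}
Let $\tau<\eps/4$ be given by Lemma~\ref{Lem:Slack} for $k$ and $\eps':=\eps/2$.

\textit{Step 2: The kernel.}
Take a monic real polynomial of degree $r$ with $r$ distinct roots on the imaginary axis, and let $M_0$ be its companion matrix. Then $M:=M_0\otimes I_m$ has the form $M=A+EQ$ with $Q\in\R^{m\times n}$. It is diagonalizable with imaginary spectrum, hence similar to a real skew-symmetric matrix. So there is a symmetric positive definite $P$ with $M^\top P+PM=0$. The flow $e^{Mh}$ preserves $\langle\xi,P\xi\rangle$ and the Lebesgue measure on $\R^n$.

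Choose a smooth, compactly supported probability density $\varphi(s,\xi)$ on $\R\times\R^n$ that depends on $\xi$ only through $\langle\xi,P\xi\rangle$, such that
\begin{equation}\label{eq:Support}
s>0,\quad \|(s,\xi)\|\le\tau/3,\quad \|Q\xi\|\le\tfrac12\quad\text{on }\supp\varphi .
\end{equation}
Both $\varphi$ and its support are invariant under $\xi\mapsto e^{Mh}\xi$. With the indicator function $\mathbf 1_{\mathcal R}$, define
\[
\theta(t,x):=\int\varphi(s,\xi)\,\mathbf 1_{\mathcal R}(t+s,x+\xi)\,ds\,d\xi .
\]
This function is smooth, takes values in $[0,1]$, and has bounded derivatives. Since $\varrho$ is $1$-Lipschitz, \eqref{eq:Sandwich} and~\eqref{eq:Support} imply a), and also $\theta(t,x)=0$ if $t\ge0$ and $\varrho(t,x)<\eps'$. Such points minimize $\theta$, so the gradient vanishes there. This proves b).

\textit{Step 3: Monotonicity.}
By b), it suffices to prove c) at a point $z=(t,x)\in\D_{\eps'}$. Fix $u\in\U(z)$, $w$ and $g$ as in c). Let $\hat x(h)$ solve~\eqref{eq:Path} with these constant values and $\hat x(0)=x$. Choose $h_0>0$ such that $\|(h,\hat x(h)-x)\|\le\tau/3$ on $[0,h_0]$. For $(s,\xi)\in\supp\varphi$ consider
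\[
\phi(h):=\big(t+s+h,\ \hat x(h)+e^{Mh}\xi\big),\qquad h\in[0,h_0].
\]
This curve stays within $2\tau/3$ of $z$. Its second component solves the integrator chain with the input $w+gu+v(h)$, where $v(h):=Qe^{Mh}\xi$ satisfies $\|v(h)\|\le\frac12$.

We claim that $\phi(0)\in\mathcal R$ implies $\phi(h)\in\mathcal R$ for all $h\in[0,h_0]$. Indeed, let $\phi(0)+(s_i,\xi_i)$ be end points as in Step~1 with $(s_i,\xi_i)\to0$. The curves $\phi_i(h):=\phi(h)+(s_i,e^{Ah}\xi_i)$ start at these end points, are driven by the same input, and converge uniformly to $\phi$. For large $i$ they stay within $\tau$ of $z$, so they are graphs of $(k+1)$-paths by Lemma~\ref{Lem:Slack}. Paths can be concatenated, hence $\phi_i(h)\in\mathcal R$. As $\mathcal R$ is closed, the claim follows.

Substituting $e^{Mh}\xi$ for $\xi$ and using the claim, we obtain
\begin{align*}
&\theta(t+h,\hat x(h))\\
&\quad=\int\varphi(s,\xi)\,\mathbf 1_{\mathcal R}\big(t+s+h,\hat x(h)+e^{Mh}\xi\big)\,ds\,d\xi\\
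&\quad\ge\int\varphi(s,\xi)\,\mathbf 1_{\mathcal R}(t+s,x+\xi)\,ds\,d\xi=\theta(t,x).
\end{align*}
Differentiation at $h=0$ yields c).

For time-invariant data, paths can be shifted in time. We then replace $\mathcal R$ by $\R\times\mathcal R_0$, where $\mathcal R_0$ is the closure of the set of end states $x(t_1)$. The inclusions~\eqref{eq:Sandwich} remain valid for $t\ge0$, the rest of the proof is unchanged, and $\theta$ does not depend on $t$.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{Thm:Main}:}
(i)$\Rightarrow$(ii). For $j\in\N$, let $\theta_j$ and $\eps_j'$ be given by Lemma~\ref{Lem:Layer} with $k=j$ and $\delta=1/j$. Choose $\lambda_j>0$ such that $\lambda_j\theta_j$ and its partial derivatives up to order $j$ are bounded by $2^{-j}$, and set
\[
b:=\textstyle\sum_{j\ge1}\lambda_j\theta_j .
\]
This function is smooth with bounded derivatives, and the series may be differentiated termwise. We have $b\ge\lambda_j$ on $\D_{1/j}$. Moreover, $b$ is Lipschitz and vanishes on $(\R_{\ge0}\times\R^n)\setminus\D$, so that $b\le C_0\varrho$ on $\D$ for some $C_0$. Hence $b$ is a barrier. It is independent of $t$ if all $\theta_j$ are.

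Now fix a system and $\bar q$. Let $k\in\N$ be such that $\|f\|\le k$ and $g\in\G_k$ for $(t,x)\in\D$ and $\|\eta\|\le\bar q$, and let $\eps:=\min_{j\le k}\eps_j'$. For $u\in\U(t,x)$, consider the contributions of the summands of $b$ to $c+\langle p,f+gu\rangle$. Those with $j\ge k$ are nonnegative by Lemma~\ref{Lem:Layer}c). Those with $j<k$ vanish outside $\D_\eps$ by Lemma~\ref{Lem:Layer}b). On $\D_\eps$, their sum is at least $-C$ for some $C>0$, because $x$, $\U$ and the gradients are bounded there. Let $\delta>0$ be a lower bound for $b$ on $\D_\eps$. Then~\eqref{eq:Inclusion} holds on $\D$ with $\alpha(s)=Cs/\delta$, and it holds with $\alpha=0$ where $b<\delta$.

(ii)$\Rightarrow$(iii) is Theorem~\ref{Thm:Given}b).

(iii)$\Rightarrow$(i). Given $k$, let $\delta_0$ belong to $\eps=k^{-2}$ in~\eqref{eq:Mon}. Along a $k$-path, $b(t,x(t))$ is absolutely continuous. By Lemma~\ref{Lem:TwoSided}a), its derivative is nonnegative at almost all times at which $b<\delta_0$. If the path starts in $\D_\delta$, it follows that
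\[
b(t,x(t))\ge\min\{\delta_0,\ \textstyle\inf_{\D_\delta}b\}.
\]
Since $b$ is a barrier, the right-hand side is positive, and $\varrho$ has a positive lower bound on the corresponding superlevel set of $b$. This bound depends only on $k$ and $\delta$. \hfill$\blacksquare$

\medskip
We next record the closed-loop consequences. A \emph{policy} is a map $\mu:\D\to\R^m$ with $\mu(t,x)\in\U(t,x)$ that is measurable in $t$ and continuous in $x$.

\begin{cor}\label{Cor:Loop}
Let $\U$ be uniformly safe and bounded on each $\D_\delta$. For every system, every policy $\mu$, and all initial values with $(0,x(0))\in\D$, the closed loop with $u=\mu(t,x)$ has a solution. Every maximal solution is global, $u$ and $\eta$ are bounded, and $\inf_{t}\varrho(t,x(t))>0$.
\end{cor}
\begin{proof}
Carath\'eodory's theorem provides a maximal solution, defined on some interval $[0,\omega)$. Along any such solution $x$ is bounded, hence so is $\eta$ by Assumption~\ref{ass:System}b). By Assumption~\ref{ass:System}a), there is one $k$ such that $x$ is a $k$-path on every compact subinterval. Thus its graph lies in some $\D_\eps$, and $u$ is bounded. If $\omega$ were finite, the graph of $(x,\eta)$ would lie in a compact subset of the domain of the differential equation, contradicting maximality.
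\end{proof}

Definition~\ref{Def:Safe} involves both time-dependent coefficients and a uniform margin. Under mild conditions, either of the two can be dropped.

\begin{prop}\label{Prop:Test}
Let $\U$ satisfy Assumption~\ref{ass:Set}.
\begin{enumerate}
\item[a)] Let $\U$ be locally Lipschitz. Then $\U$ is uniformly safe as soon as the requirement of Definition~\ref{Def:Safe} holds for those $k$-paths that are generated by a policy and a system
\begin{equation}\label{eq:Clock}
y^{(r)}=f(\eta)+g(\eta)u,\qquad\dot\eta=-\eta,
\end{equation}
with scalar $\eta$ and smooth $f,g$.
\item[b)] For time-invariant data, $\U$ is uniformly safe as soon as $\inf_t\varrho(t,x(t))>0$ for each individual closed-loop solution of each system under each policy.
\end{enumerate}
\end{prop}
\begin{proof}
a) Let $x$ be a $k$-path on $[t_0,t_1]$ that starts in $\D_\delta$, with data $w,g,u$. Its graph is compact, so $u$ is bounded. Extend $(w,g,u)$ by $(0,I,0)$ outside $[t_0,t_1]$, and mollify $w$ and $g$. We obtain smooth functions $w_j,g_j$ with $\|w_j\|\le k$ and $g_j\in\G_k$, which equal $(0,I)$ for large $|t|$ and converge to $w,g$ in $L^1([t_0,t_1])$.

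Let $x_j$ solve~\eqref{eq:Path} with $w_j,g_j$, the policy $\mu(t,\xi):=\proj_{\U(t,\xi)}u(t)$, and $x_j(t_0)=x(t_0)$. In a tube around the graph of $x$ we have $\|\mu(t,\xi)-u(t)\|\le L\|\xi-x(t)\|$ for some $L$. By Gronwall's lemma, $x_j$ exists on $[t_0,t_1]$ for large $j$ and converges uniformly to $x$.

Set $(f,g)(\eta):=(w_j,g_j)(t_0-\ln\eta)$ for $\eta>0$ and $(f,g)(\eta):=(0,I)$ for $\eta\le0$. These functions are smooth, and $x_j$ is generated by~\eqref{eq:Clock} with $\eta(t_0)=1$. So the graphs of the $x_j$ lie in a set $\D_\eps$ that depends only on $k$ and $\delta$. As $\D_\eps$ is closed, it contains the graph of $x$.

b) Here $\varrho$ depends only on $x$. Suppose that $\U$ is not uniformly safe. Then there are $k,\delta$ and $k$-paths $x^j$, $j\in\N$, that start in $\D_\delta$ and reach $\varrho<\delta_j:=2^{-j}\delta$. For $i\le j$, let $t_{j,i}$ be the first time at which $\varrho(x^j)=\delta_i$. By compactness and a diagonal argument, there is a subsequence of indices $j$ along which $x^j(t_{j,i})\to z_i$ for every $i$. Note that $\varrho(z_i)=\delta_i$.

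Fix $i$. On $[t_{j,i},t_{j,i+1}]$, the path $x^j$ stays in $\D_{\delta_{i+1}}$, where its speed is bounded. So this interval has length at least $2h_i$, with $h_i>0$ independent of $j$. Since $(A,E)$ is controllable, there is a solution $\zeta^j$ of $\dot\zeta=A\zeta+Ev^j$ on this interval that moves from $z_i-x^j(t_{j,i})$ to $0$ in time $h_i$, rests there, and moves to $z_{i+1}-x^j(t_{j,i+1})$ during the last $h_i$ units of time, such that $\zeta^j,v^j\to0$ uniformly as $j\to\infty$. By Lemma~\ref{Lem:Slack}, for large $j$ the function $x^j+\zeta^j$ is a $(k+1)$-path from $z_i$ to $z_{i+1}$.

Shift these paths in time and concatenate them for $i=1,2,\dots$. This gives a solution of a system $y^{(r)}=w(t)+g(t)u$ on an interval $[0,\omega)$, along which $\inf\varrho=0$. If $\omega<\infty$, we extend $(w,g,u)$ by $(0,I,0)$. The solution is generated by the policy $\proj_{\U(x)}u(t)$, which contradicts the hypothesis.
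\end{proof}

The systems~\eqref{eq:Clock} belong to the classes of~\cite{lanza2025,lanza2026}. So, for locally Lipschitz control sets, Theorem~\ref{Thm:Main} is also a converse within these classes. For relative degree one, the barrier can be eliminated from the statement.

\begin{cor}\label{Cor:Layers}
Let $r=1$, let the data be time-invariant with $\D=\R_{\ge0}\times\Omega$, and let Assumption~\ref{ass:Set} hold. Then $\U$ is uniformly safe if, and only if, for every compact $K\subset\Omega$ and every $\eps>0$ there is a compact set $S\subset\Omega$ with smooth boundary and $K\subset\mathrm{int}(S)$ such that
\begin{equation}\label{eq:Layers}
\|u\|\ge\frac1\eps\quad\text{and}\quad\Big\|\frac u{\|u\|}-\nu(y)\Big\|\le\eps
\end{equation}
for all $y\in\partial S$ and $u\in\U(y)$. Here $\nu$ is the inward unit normal of $\partial S$.
\end{cor}
\begin{proof}
Let $\U$ be uniformly safe. Take a smooth time-invariant barrier from Theorem~\ref{Thm:Main}, and let $\delta$ belong to $\eps$ in~\eqref{eq:Mon}. By Sard's theorem, $b$ has a regular value $\beta>0$ below both $\delta$ and $\min_Kb$. Put $S:=\{b\ge\beta\}$. On $\partial S$ we have $c=0$ and $\nu=p/\|p\|$, so~\eqref{eq:Mon} gives
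\[
1+\|\nu\wedge u\|\le\eps\langle\nu,u\rangle^+ .
\]
Hence $\|u\|\ge1/\eps$, and the angle between $u$ and $\nu$ is acute with tangent at most $\eps$. This implies~\eqref{eq:Layers}.

Conversely, given $k$ and $\delta$, choose $S$ for $K=\{y\mid\varrho(y)\ge\delta\}$ and $\eps=1/(4k^2)$. For $\|w\|\le k$ and $g\in\G_k$ we have, on $\partial S$,
\[
\langle\nu,w+gu\rangle\ge-k+\|u\|(1/k-k\eps)\ge2k .
\]
By continuity of $\U$, the signed distance to $\partial S$, counted positive inside, increases along $k$-paths in a neighborhood of $\partial S$. So no $k$-path leaves the compact set $S\subset\Omega$.
\end{proof}

\section{Discussion} \label{Sec:Discussion}
We comment on the implementation (Section~\ref{Sec:Opt}), compare the results with earlier model-free designs (Section~\ref{Sec:ModelFree}) and with converse theorems (Section~\ref{Sec:Converse}), and delimit their scope (Section~\ref{Sec:Scope}).

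\subsection{Optimization-based CBF implementation}\label{Sec:Opt}
Given a desired input $u_0(t)$, the minimally invasive filter is $\proj_{\U(t,x)}u_0(t)$. For $R>0$, the sets~\eqref{eq:BigSet} have nonempty interior, and their width diverges wherever $\|p\|/b$ does. If $\underline\kappa=\bar\kappa$, they are balls. The projection onto a ball is Lipschitz in the center, the radius and the projected point. So this filter has a closed form, and it is locally Lipschitz in $x$ whenever $p$ is.

In~\cite[Sec.~IV-A]{lanza2025} it is left open whether the filter for the line segment ($R=0$) is Lipschitz. In general it is not. Let $m\ge2$, $\underline\kappa<\bar\kappa$ and $u_0=\mathsf e_1$. Near $y=\yref(t)$, the vector $a=\nabla_yb/b$ is a smooth local coordinate that vanishes at $\yref(t)$. For small $s>0$ and $\kappa\in[\underline\kappa,\bar\kappa]$ let
\[
a_\kappa:=\kappa s^2\mathsf e_1+s\sqrt{1-\kappa^2s^2}\,\mathsf e_2 .
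\]
Since $\langle u_0,a_\kappa\rangle/\|a_\kappa\|^2=\kappa$, the filter returns $\kappa a_\kappa$, which has norm $\kappa s$. Its values at $a_{\underline\kappa}$ and $a_{\bar\kappa}$ thus differ by at least $(\bar\kappa-\underline\kappa)s$, whereas $\|a_{\bar\kappa}-a_{\underline\kappa}\|=O(s^2)$.

\subsection{Model-free CBF-based control}\label{Sec:ModelFree}
On the domain~\eqref{eq:Funnel}, the function $b=\frac12(\psi^2-\|y-\yref\|^2)$ is a barrier. Here $p=\yref-y$ and $c=\psi\dot\psi-\langle p,\dot y_{\rm ref}\rangle$ are bounded, and $\|p\|^2=\psi^2-2b$. So Corollary~\ref{Cor:Normal} applies. It contains~\cite[Thm.~1]{lanza2025} and shows that, among sets that are bounded away from the boundary, the conclusion of that theorem holds precisely under~\eqref{eq:Normal}. Neither the rate $1/b$ nor exact alignment with the gradient is needed, but a cone of fixed aperture around the gradient is too large. Theorem~\ref{Thm:Main} and Corollary~\ref{Cor:Loop} then give global solutions with a positive margin and bounded inputs for all these sets.

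In~\cite{lanza2026}, the function $b=\frac12(1-\|\beta_r\|^2)$ is used, where $\beta_0=0$ and
\[
\beta_i=\frac{x_i-\yref^{(i-1)}}{\psi_i}+\frac{\beta_{i-1}}{1-\|\beta_{i-1}\|^2},
\]
and the inclusion~\eqref{eq:Inclusion} is stated on compact sets on which $b>0$. Suppose that the $\psi_i$ and $\yref^{(i-1)}$ are $C^1$ and bounded with bounded derivatives, and that $\inf\psi_i>0$. Fix $\delta_1,\dots,\delta_{r-1}\in(0,1)$. On the set where $\|\beta_i\|<\delta_i$ for $i<r$ and $\|\beta_r\|<1$, the quantities $x$, $c$ and $p=-\beta_r/\psi_r$ are bounded. Corollary~\ref{Cor:Normal} applies again. It yields the inclusion up to $b=0$, uniformly in time, together with its converse.

Theorem~\ref{Thm:Main} adds that no other static design can go beyond the CBF framework. Whether a regular, uniformly safe law comes from FC, from PPC or from elsewhere, it is CBF-based for a barrier that does not depend on the system.

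\subsection{Converse barrier and Lyapunov theorems}\label{Sec:Converse}
The theorems in~\cite{ratschan2018,liu2020,maghenem2022} use robustness with respect to perturbations of all state equations. Here only the last equation is uncertain, and one barrier has to serve uncertainties of every size.

In the latter respect, the closest results we know are~\cite{angeli1999,bacciotti2000}. For locally Lipschitz dynamics, \cite{angeli1999} provides one smooth function whose growth is bounded in terms of the size of the disturbance. This corresponds to the inclusion with a linear $\alpha$, which excludes reaching the boundary in finite time but does not give a margin. Uniform safety is an analogue of the stability notion of~\cite{bacciotti2000}, where the Lyapunov function is only semicontinuous. General smoothing procedures, such as the one in~\cite{lin1996}, introduce a small error in the derivative, which a non-strict inequality cannot absorb. The invariant kernel in Lemma~\ref{Lem:Layer} introduces none. Summing countably many functions, one for each level, is a classical device; see~\cite{bacciotti2005} for background.

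\subsection{Scope}\label{Sec:Scope}
The results do not cover dynamic feedback, input constraints, or domains on which $x$ is unbounded. The barrier in Theorem~\ref{Thm:Main} is built from reachable sets and is not meant to be computed. Moreover, Proposition~\ref{Prop:Test} removes either the time-dependent coefficients or the uniformity, but not both at once. We do not characterize the laws that are safe for each smooth time-invariant system with a margin depending on finer data, such as the derivatives of $g$.

\section{Examples}
The following examples are analytical.

\textit{A non-recursive barrier for any relative degree.}
Let $\yref\in C^r$ be bounded with bounded derivatives up to order $r$, and put $z:=x-(\yref,\dots,\yref^{(r-1)})$. Let $P$ be the positive definite solution of $A^\top P+PA-PEE^\top P=-I$. For $\psi_0>0$, consider the familiar quadratic barrier $b=\psi_0^2-\langle z,Pz\rangle$ on $\D=\{b>0\}$. Then $p=-2E^\top Pz$ and
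\[
c=\|z\|^2-\tfrac14\|p\|^2-\langle p,\yref^{(r)}\rangle .
\]
Since $\|z\|$ is bounded away from zero for small $b$, condition~\eqref{eq:Strict} holds. Hence the sets~\eqref{eq:BigSet} are uniformly safe, although for $r\ge2$ the vector $p$ vanishes on part of the boundary.

\textit{The barrier cannot be prescribed.}
Let $r=m=1$, $\Omega=(-1,1)$ and
\[
\mu(y)=-\frac{y}{1-y^2}\,\sin\frac1{1-y^2}.
\]
This law is uniformly safe. To see this, apply Corollary~\ref{Cor:Layers} with $S=[-a,a]$, where $(1-a^2)^{-1}\in\frac\pi2+2\pi\N$. By Corollary~\ref{Cor:Normal}, it is not CBF-based for $\frac12(1-y^2)$. Furthermore, \eqref{eq:Mon} forces the derivative of any time-invariant barrier to vanish at the zeros of $\mu$ near $\pm1$. So critical points of the barrier cannot be excluded in Theorem~\ref{Thm:Main}.

\textit{Independent gains at a corner.}
Let $r=1$, $\Omega=(0,1)^2$ and $b_i=y_i(1-y_i)$, and consider
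\[
u=\kappa_1\nabla b_1/b_1+\kappa_2\nabla b_2/b_2,\qquad \kappa_1,\kappa_2\in[\underline\kappa,\bar\kappa],
\]
with $0<\underline\kappa<\bar\kappa$. If $\kappa_1=\kappa_2$ is imposed, then $u=\kappa_1p/b$ for the barrier $b=b_1b_2$. Here $\ell=\|p\|$, $\gamma\ge\underline\kappa\|p\|^2/b$, and $\|p\|/b\to\infty$ as $b\to0$. So~\eqref{eq:Mon} holds, and the control set is uniformly safe.

If the two gains may be chosen independently, then it is not. Indeed, let $S$ be as in Corollary~\ref{Cor:Layers}, with $(\frac12,\frac12)$ in its interior. Its boundary contains a point $(s,s)$ with $0<s<\frac12$. At this point, $\U$ contains positive multiples of both $(\underline\kappa,\bar\kappa)$ and $(\bar\kappa,\underline\kappa)$, which contradicts~\eqref{eq:Layers} for small $\eps$. By Proposition~\ref{Prop:Test}b), some system with time-dependent coefficients has a closed-loop solution that comes arbitrarily close to the boundary. This conclusion needs the necessity part of Theorem~\ref{Thm:Main}, since the failure of one particular barrier would not imply it.

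\section{Conclusion}
We have characterized model-free static safety mechanisms on bounded domains for systems of arbitrary relative degree with a positive definite input gain and stable internal dynamics. For a given barrier function, the admissible control sets are described by an explicit comparison of a gain and a loss. Without a given barrier, a regular control set is uniformly safe exactly if this comparison holds near the boundary for some smooth barrier, which can be chosen independently of the system. Corresponding converse theorems for dynamic output feedback and for constrained inputs remain to be found.

\end{document}
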